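# Overparameterized Nonlinear Learning: Is the Butterfly Effect Avoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Jacobian of an overparameterized model is well conditioned, gradient descent reaches a global optimum that is nearly the closest one to its initialization. We ask whether any training procedure can do this stably, so that nearby initializations give nearby solutions. The answer depends on the condition number $\kappa$ of the Jacobian and on a scale-free measure $\nu$ of nonlinearity. (1) For every $\kappa>1$, gradient descent amplifies perturbations by $e^{\Theta(\nu)}$ in the worst case. (2) For $\kappa<\sqrt2$, a method based on weight averaging amplifies them only polynomially. It is Hölder stable even without a smoothness assumption, and its exponent has the optimal order $\kappa-1$ as $\kappa\to1$. (3) For each $d<1$ there is a constant condition number at which every procedure can be forced to amplify perturbations by $\exp(\nu^d)$. The best achievable stability therefore has a phase transition in the condition number. All bounds are independent of the sample size and the number of parameters.

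## 1 Introduction

### 1.1 Motivation

Consider fitting a continuously differentiable model $f:\mathbb R^p\to\mathbb R^n$ to labels $y$ by minimizing
$$\mathcal L(\theta)=\tfrac12\|f(\theta)-y\|^2,\qquad n\le p.$$
Oymak and Soltanolkotabi [1] study this problem when the singular values of the Jacobian $\mathcal J(\theta)$ lie in an interval $[\alpha,\beta]$. They show that gradient descent (GD) converges geometrically, along a short path, to a nearly closest global optimum.

These results compare a solution with its own initialization. They do not show that close initializations give close solutions, and in experiments, perturbing a single weight can change where training ends [2]. This "butterfly effect" has two possible explanations. It may be a defect of gradient descent, or it may be forced by the shape of the set of global optima. To separate the two, we study the least sensitivity achievable by *any* procedure that returns a global optimum and stays put when initialized at one.

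### 1.2 Insights from linear regression

For $f(\theta)=X\theta$, GD returns the orthogonal projection of $\theta_0$ onto the solution set. This map is $1$-Lipschitz because the solution set is convex: an average of solutions is again a solution.

For nonlinear models we will show that averaging solutions with standard deviation $\sigma$ creates a misfit of at most $\sigma\sqrt{\beta^2-\alpha^2}$, however fast the Jacobian varies. Repairing this misfit takes a move of length at most $\sigma\sqrt{\kappa^2-1}$, where $\kappa=\beta/\alpha$. For $\kappa<\sqrt2$ the repair is smaller than the spread that caused it, so averaging can be iterated.

### 1.3 Contributions

- We determine the worst-case sensitivity of GD up to a constant in the exponent.
- For $\kappa<\sqrt2$ we give a method that keeps the three guarantees of [1] and is also Hölder stable in the initialization and the labels.
- We prove two lower bounds for all procedures. The first matches the order of our exponent near $\kappa=1$. The second shows that for large constant $\kappa$ no dimension-free modulus of continuity exists, even with one sample.

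## 2 Sensitivity Analysis for Gradient Descent

We use Assumptions 1 and 2(b) of [1].

**Assumption 1 (spectrum).** $0<\alpha\le\sigma_{\min}(\mathcal J(\theta))\le\|\mathcal J(\theta)\|\le\beta$.

**Assumption 2 (smoothness).** $\|\mathcal J(\theta)-\mathcal J(\theta')\|\le L\|\theta-\theta'\|$.

**Definition 2.1.** A *problem of type $(\kappa,\nu)$* consists of a model satisfying both assumptions on $\mathbb R^p$, labels $y$, and a misfit level $\rho>0$, with
$$\beta/\alpha\le\kappa,\qquad L\rho/\alpha^2\le\nu .$$
Let $\mathcal U=\{\theta:\|f(\theta)-y\|\le\rho\}$. A *training rule* is a map $\mathcal A:\mathcal U\to f^{-1}(y)$ that fixes every point of $f^{-1}(y)$. Its *sensitivity* is its Lipschitz constant. We write $S(\kappa,\nu)$ for the supremum, over problems of type $(\kappa,\nu)$ in all dimensions, of the infimum of the sensitivity over training rules.

Fixing the optima excludes rules that ignore the initialization. This condition holds for every rule that returns a nearly closest optimum, with any finite approximation ratio. A rule may know $f$ completely and use unlimited computation.

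**Theorem 2.2.** *Let $\kappa>1$ and $0<\eta\le 1/(2\beta^2(1+2\nu))$. On every problem of type $(\kappa,\nu)$, the limit of GD with step size $\eta$ is a training rule with sensitivity at most $\max(e^{8\nu},1+8\kappa)$. There is a problem of this type with $p=2$ and $n=1$ on which the sensitivity is at least $2^{\nu}$ for every such $\eta$.*

Thus neither good conditioning nor a small learning rate protects GD.

## 3 Stability Analysis for an Ensemble Method

An *ensemble* is a random parameter vector $x$ with finite variance $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$. Our method takes a proximal step over ensembles and then averages their weights. Given a closed convex set $\mathcal D$ and $1<\kappa=\beta/\alpha<\sqrt2$, put $\lambda=2(\kappa^2-1)/\kappa^2\in(0,1)$ and iterate
$$\theta_{\tau+1}=\mathbb Ex,\quad\text{where } x\in\mathcal D\text{ minimizes }\ \|\mathbb Ex-\theta_\tau\|^2+\frac{\|\mathbb Ef(x)-y\|^2}{\alpha^2}+\lambda\operatorname{Var}x.\tag{3.1}$$
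Lemma 7.1 shows that this is well defined. Write $r_\tau=f(\theta_\tau)-y$ and
$$\omega=\frac{\sqrt{2+\kappa^2}}2,\quad M=\frac{\kappa^2}{2-\kappa^2},\quad\gamma=\frac{\log M}{\log(1/\omega)},\quad R_\kappa=\frac1{\sqrt{1-\kappa^2/2}}+\frac{\kappa}{2(\kappa^2-1)}.$$

**Theorem 3.1.** *Suppose Assumption 1 holds on $\mathcal D$, and $\mathcal D$ contains the ball of radius $R_\kappa\|r_0\|/\alpha$ around $\theta_0$. Then the iterates (3.1) obey*
$$\|r_\tau\|\le\omega^\tau\|r_0\|,\qquad \alpha\sqrt{1-\kappa^2/2}\,\sum_{t<\tau}\|\theta_{t+1}-\theta_t\|+\|r_\tau\|\le\|r_0\|,\tag{3.2}$$
*and converge to a global optimum $\theta_\infty$. Let $(\theta_0',y')$ satisfy the same hypothesis, let both initial misfits be at most $\rho$, and suppose $\delta:=\alpha\|\theta_0-\theta_0'\|+\|y-y'\|\le\rho$. Then, for a constant $C_\kappa$ depending only on $\kappa$,*
$$\|\theta_\infty-\theta_\infty'\|\le C_\kappa\,\frac\rho\alpha\Big(\frac\delta\rho\Big)^{1/(1+\gamma)}.\tag{3.3}$$

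**Corollary 3.2.** *For $1<\kappa<\sqrt2$ and $\nu\ge1$ we have $S(\kappa,\nu)\le e^8M\nu^{\gamma}$.*

**The path remains short.** The closest optimum is at distance at least $\|r_0\|/\beta$. By (3.2), the path length is within a factor $\kappa/\sqrt{1-\kappa^2/2}$ of that distance.

**The neighborhood remains small.** We may always enlarge $\beta$, and $R_{6/5}<4$. So if $\beta/\alpha\le6/5$, the theorem applies with $\kappa=6/5$ on the ball of radius $4\|r_0\|/\alpha$ used in [1].

**The role of $\sqrt2$.** The proof uses only two facts: $f$ is $\beta$-Lipschitz, and any change $u$ of the output can be realized by a move of length at most $\|u\|/\alpha$. For this larger class of models, $\sqrt2$ is the exact threshold. The ReLU network $|\theta_1|-|\theta_2|$ has both properties with $\alpha=1$ and $\beta=\sqrt2$. Its solution set for $y=1$ is disconnected, so no continuous rule exists on $\mathbb R^2$.

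## 4 Lower Bounds for All Training Rules

The polynomial growth in Corollary 3.2 cannot be removed.

**Theorem 4.1.** *There is a numerical constant $c>0$ such that $S(\kappa,\nu)\ge c\,\nu^{c(\kappa-1)}$ for all $1<\kappa\le2$ and $\nu\ge1$. Problems with $p=2$ and $n=1$ suffice.*

Since $\gamma\le C(\kappa-1)$ for $\kappa\le1.4$, in this range
$$c\,\nu^{c(\kappa-1)}\le S(\kappa,\nu)\le C\,\nu^{C(\kappa-1)}$$
with numerical constants. Our main lower bound shows that polynomial growth does not persist for all $\kappa$.

**Theorem 4.2.** *For every $d\in(0,1)$ there are constants $\kappa_d$ and $c_d>0$ with the following property. For all sufficiently large $\nu$ there is a problem of type $(\kappa_d,\nu)$, with $n=1$ and $p\le\nu$, on which every training rule $\mathcal A$ has initializations $\theta_0,\theta_0'\in\mathcal U$ satisfying*
$$\|\theta_0-\theta_0'\|\le e^{-\nu^d}\frac\rho\alpha\qquad\text{and}\qquad\|\mathcal A(\theta_0)-\mathcal A(\theta_0')\|\ge c_d\frac\rho\alpha .$$
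*In particular $S(\kappa_d,\nu)\ge c_de^{\nu^d}$. The same problem has two global optima at distance at most $\rho/\alpha$ such that every path of global optima joining them has length at least $c_de^{\nu^d}\rho/\alpha$.*

On this problem GD converges geometrically along a path of length at most $4\rho/\alpha$. Yet under any rule, a tiny perturbation moves the solution by a constant fraction of that length. The proof also covers rules that only reduce the misfit to a small constant times $\rho$.

## 5 Prior Art

**Stability of training.** Growth estimates like the upper bound in Theorem 2.2 are standard; see [3]. Ahn et al. [4] give tight reproducibility bounds under inexact initialization for first-order methods on convex problems. Kwok et al. [2] measure the butterfly effect in neural networks. Weight averaging [5] and low-loss paths between optima [6] are well studied empirically. We know of no earlier bounds on the best sensitivity over all rules under the assumptions of [1].

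**The set of minimizers.** Boumal, Criscitiello and Rebjock [7] show that for smooth, globally Polyak–Łojasiewicz functions on $\mathbb R^p$, the end-point map of gradient flow is a trivial smooth fiber bundle over the set of minimizers. In particular it is a retraction onto that set. We quantify how regular the best retraction can be.

**Paraconvexity and Lipschitz quotients.** Building continuous retractions by repeated averaging goes back to Michael's paraconvex sets [8]; see also [9]. Theorem 3.1 follows this scheme. It adds the averaging inequality and a dimension-free modulus whose exponent has the optimal order. The step (3.1) is a variant of Lasry–Lions regularization [10]. Maps with the two properties discussed in Section 3 are the Lipschitz quotients of [11]. In the plane, Maleva [12] relates their ratio of constants to the number of components of a level set.

**Geometric constructions.** Theorem 4.1 uses the classical snowflake curves given by lacunary series [13]. The surface behind Theorem 4.2 is inspired by Bourgain's embedding of trees [14] and by the Cantor trees of Lee, Naor and Peres [15].

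## 6 Discussion and future directions

Both explanations of the butterfly effect occur. For $\kappa<\sqrt2$, exponential sensitivity is a defect of GD. For large constant $\kappa$, the geometry of the optima forces nearly exponential sensitivity.

Two questions remain. First, for smooth models we show that the transition lies between $\sqrt2$ and a numerical constant, but we do not locate it. Second, (3.1) is convex in the law of $x$, but we do not claim that it can be solved efficiently. It would be interesting to achieve polynomial sensitivity with a first-order method.

## 7 Proofs

### 7.1 Notation and the ensemble step

The letters $c,C$ denote positive constants that may change from line to line. A tilde denotes an independent copy. For an ensemble with mean $m$ and variance $V$ we have $\mathbb E\|x-\tilde x\|^2=2V$ and $\mathbb E\|x-\theta\|^2=V+\|m-\theta\|^2$.

**Lemma 7.1.** *Let $\Sigma\subset\mathbb R^p$ be closed and nonempty, let $F:\Sigma\to\mathbb R^n$ be Lipschitz, and let $0<\lambda<1$. The minimum of*
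$$\|\mathbb Ex-\theta\|^2+\|\mathbb EF(x)-y\|^2+\lambda\operatorname{Var}x$$
*over ensembles in $\Sigma$ is attained. All minimizers have the same mean $m(\theta,y)$, and*
$$\|m(\theta,y)-m(\theta',y')\|\le\frac{\|\theta-\theta'\|+\|y-y'\|}{1-\lambda}.$$

*Proof.* With $m=\mathbb Ex$ and $z=\mathbb EF(x)$, the objective equals
$$(1-\lambda)\|m\|^2-2\langle\theta,m\rangle+\|\theta\|^2+\|z-y\|^2+\lambda\mathbb E\|x\|^2 .$$
A minimizing sequence has bounded second moments, so a subsequence converges in law. Along it, $m$ and $z$ converge by uniform integrability, and the second moment is lower semicontinuous. Hence the minimum is attained.

Take minimizers for $(\theta,y)$ and $(\theta',y')$, and write $\Delta$ for differences. The quantities $m$, $z$ and $\mathbb E\|x\|^2$ are linear in the law. Adding the two first-order optimality conditions along mixtures of the two laws gives
$$(1-\lambda)\|\Delta m\|^2+\|\Delta z\|^2\le\langle\Delta\theta,\Delta m\rangle+\langle\Delta y,\Delta z\rangle .$$
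Therefore $(1-\lambda)\|\Delta m\|^2\le\|\Delta\theta\|\|\Delta m\|+\|\Delta y\|^2/4$, which gives both remaining claims. ∎

When $F=0$ and $y=0$, let $\Phi(\theta)=\|\theta-m(\theta)\|^2+\lambda V$ denote the minimum value. It is a smoothed squared distance:
$$\lambda\operatorname{dist}(\theta,\Sigma)^2\le\Phi(\theta)\le\operatorname{dist}(\theta,\Sigma)^2,\qquad\nabla\Phi(\theta)=2(\theta-m(\theta)).\tag{7.1}$$
The lower bound follows from $\Phi\ge\lambda\mathbb E\|x-\theta\|^2$, and the upper bound from using a point mass. For the gradient, note that $\Phi(\theta')-\Phi(\theta)$ lies between the values of $\|\theta'-m\|^2-\|\theta-m\|^2$ at $m=m(\theta')$ and at $m=m(\theta)$, and that $m(\cdot)$ is continuous.

### 7.2 Gradient descent (Proof of Theorem 2.2)

Theorem 2.1 of [1] states that under both assumptions, if $\eta\le\frac1{2\beta^2}\min\big(1,\frac{\alpha^2}{L\|r_0\|}\big)$, then $\|r_\tau\|^2\le(1-\eta\alpha^2/2)^\tau\|r_0\|^2$ and the path length is at most $4\|r_0\|/\alpha$. Our step size qualifies whenever $\|r_0\|\le2\rho$. In that case $\eta L\sum_\tau\|r_\tau\|\le4L\|r_0\|/\alpha^2\le8\nu$.

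At a point with residual $r$, one GD step has pointwise Lipschitz constant at most
$$\|I-\eta\mathcal J^T\mathcal J\|+\eta L\|r\|\le1+\eta L\|r\|.$$
So each iterate is an $e^{8\nu}$-Lipschitz function of $\theta_0$ along any segment with misfit at most $2\rho$. This covers pairs in $\mathcal U$ at distance at most $\rho/\beta$. For a pair at distance $\Delta>\rho/\beta$, the limits are within $\Delta+8\rho/\alpha\le(1+8\kappa)\Delta$.

For the lower bound, put $q=\sqrt{\kappa^2-1}$ and
$$f(a,b)=a+q^2\log\cosh(b/q),\qquad y=\rho=\nu.$$
Then $\alpha=L=1$ and $\beta=\kappa$. Start at $(0,b_0)$ with $b_0\ge0$ small. A step changes $f$ by at most $\eta\beta^2|r_\tau|\le|r_\tau|$, so $r_\tau\le0$ throughout. Hence
$$b_{\tau+1}=b_\tau+\eta|r_\tau|\,q\tanh(b_\tau/q)\ge b_\tau .$$
At $b_0=0$ we have $b_\tau=0$ and $|r_\tau|=\nu(1-\eta)^\tau$. The sensitivity is therefore at least
$$\sup_\tau\frac{\partial b_\tau}{\partial b_0}\Big|_{b_0=0}=\prod_{\tau\ge0}\big(1+\eta\nu(1-\eta)^\tau\big)\ge2^\nu,$$
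where we used $1+u\ge2^u$ on $[0,1]$. ∎

### 7.3 The ensemble method (Proofs of Theorem 3.1 and Corollary 3.2)

Divide $f$ and $y$ by $\alpha$, so that $\alpha=1$ and $\beta=\kappa$. Put $q=\sqrt{\kappa^2-1}$ and $c_\kappa=\sqrt{1-\kappa^2/2}$.

We use the following *lifting property*. If $\mathcal D$ contains the ball of radius $\|u\|$ around $\theta$, then some $\theta^+$ in this ball has $f(\theta^+)=f(\theta)+u$. To find it, follow a solution of $\dot\theta=\mathcal J(\theta)^\dagger u$ for unit time. This vector field is continuous and has norm at most $\|u\|$, so Peano's theorem applies.

**Lemma 7.2 (averaging inequality).** *Let $x\in\mathcal D$ have mean $m$ and variance $V$. If $\mathcal D$ contains the ball of radius $T=\sqrt V/q$ around $m$, then*
$$\|f(m)-\mathbb Ef(x)\|\le q\sqrt V.$$

*Proof.* Let $w=f(m)-\mathbb Ef(x)$, which we may assume is nonzero. Lift $Tw/\|w\|$ from $m$ to obtain $m^+$. Since $f$ is $\kappa$-Lipschitz on $\mathcal D$,
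$$\|w\|+T=\|f(m^+)-\mathbb Ef(x)\|\le\kappa\,\mathbb E\|m^+-x\|\le\kappa\sqrt{T^2+V}=\kappa^2T.$$
Thus $\|w\|\le q^2T=q\sqrt V$. ∎

**Convergence.** Assume (3.2) holds up to time $\tau$, and write $r=\|r_\tau\|$. Then $\|\theta_\tau-\theta_0\|\le(\|r_0\|-r)/c_\kappa$. Lifting $-r_\tau/2$ gives a point mass whose objective in (3.1) is at most $r^2/2$.

For the optimal ensemble, let $V$ be its variance, $\Delta=\|\theta_{\tau+1}-\theta_\tau\|$ and $e=\|\mathbb Ef(x)-y\|$. Then
$$\Delta^2+e^2+\lambda V\le r^2/2 .$$
It follows that $\|\theta_{\tau+1}-\theta_0\|\le\|r_0\|/c_\kappa$ and $\sqrt V/q\le\kappa r/(2q^2)$. Lemma 7.2 therefore applies and gives $\|r_{\tau+1}\|\le e+q\sqrt V$. Since $q^2/\lambda=\kappa^2/2$, Cauchy–Schwarz yields
$$\|r_{\tau+1}\|\le\sqrt{1+\tfrac{\kappa^2}2}\,\frac r{\sqrt2}=\omega r,\qquad\|r_{\tau+1}\|+c_\kappa\Delta\le\sqrt{1+\tfrac{\kappa^2}2+c_\kappa^2}\,\frac r{\sqrt2}=r .$$
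This proves (3.2). It also gives $\|\theta_\infty-\theta_\tau\|\le\omega^\tau\rho/c_\kappa$.

**Stability.** Since $M=1/(1-\lambda)$, iterating Lemma 7.1 gives $\|\theta_\tau-\theta_\tau'\|\le C_\kappa M^\tau\delta$. Hence
$$\|\theta_\infty-\theta_\infty'\|\le C_\kappa(M^\tau\delta+\omega^\tau\rho)\quad\text{for all }\tau.$$
Choose the least $\tau$ with $M^\tau\delta\ge\omega^\tau\rho$ and use $M=\omega^{-\gamma}$. This gives (3.3).

**The corollary.** Take $\mathcal D=\mathbb R^p$, and let $\tau\ge0$ be least with $\omega^\tau\nu\le1$. Running $\tau$ steps of (3.1) is an $M^\tau$-Lipschitz map that fixes the optima, and $M^\tau\le M\nu^\gamma$. The misfit is then at most $\omega^\tau\rho$, so the remaining problem has type $(\kappa,1)$. Finish with GD, whose sensitivity is at most $e^8$ by Theorem 2.2. ∎

### 7.4 The polynomial lower bound (Proof of Theorem 4.1)

The model will be a smoothed signed distance to a snowflake curve in $\mathbb C=\mathbb R^2$. Let $\varepsilon>0$ be smaller than a suitable numerical constant. For an integer $K\ge1$, define
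$$b(z)=\varepsilon\sum_{k=1}^Ke^{iz/2^k},\qquad\varphi(z)=\int_0^ze^{b(w)}dw,\qquad\Sigma=\varphi(\mathbb R),\qquad H=2e^{\varepsilon K}.$$

**Step I: the curve is nearly straight at every scale.** In the upper half-plane, $|b|\le\varepsilon K$ and $|b'(z)|\le\min(\varepsilon,C\varepsilon/\operatorname{Im}z)$. Fix $x\in\mathbb R$ and put $A_h=\varphi'(x+ih)$.

For real $t$ with $|t-x|\le h$, integrate $\varphi'$ along the path $x\to x+ih\to t+ih\to t$. On this path $|b(z)-b(x+ih)|\le C\varepsilon(1+\log(h/\operatorname{Im}z))$. Consequently
$$|\varphi(t)-\varphi(x)-A_h(t-x)|\le C\varepsilon h|A_h|.\tag{7.2}$$
Taking $h=|t-x|$ gives $|\varphi(t)-\varphi(x)|\ge|t-x|/H$. So $\Sigma$ is a properly embedded smooth line, and it divides the plane into two sides.

For general $t$, let $\xi(t)=\max(1,|t-x|/h)$. Apply (7.2) at scale $\xi h$, and use $|b(x+i\xi h)-b(x+ih)|\le C\varepsilon\log\xi$. We obtain
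$$|\varphi(t)-\varphi(x)-A_h(t-x)|\le C\varepsilon h|A_h|\,\xi^{3/2},\tag{7.3}$$
$$|\varphi(t)-\varphi(x)|\ge\tfrac12h|A_h|\,\xi^{3/4}\quad\text{if }\xi>1.\tag{7.4}$$

**Step II: averages stay near the curve.** Let $\varphi(t)$ be an ensemble with mean $m$ and variance $V>0$. Choose $x$ with $\mathbb E|\varphi(t)-\varphi(x)|^2\le2V$, and then $h$ with $h|A_h|=\sqrt V$.

By (7.4), $\mathbb E\xi^{3/2}\le9$, so $\xi(\mathbb Et)^{3/2}\le9$ by convexity. Applying (7.3) at $t$ and at $\mathbb Et$ gives $|m-\varphi(\mathbb Et)|\le C\varepsilon\sqrt V$. Also $|\varphi''|\le H$ on $\mathbb R$ and $\operatorname{Var}t\le H^2V$, so Taylor's theorem gives $|m-\varphi(\mathbb Et)|\le H^3V$. Thus every ensemble in $\Sigma$ satisfies
$$e:=\operatorname{dist}(m,\Sigma)\le\min\big(C\varepsilon\sqrt V,\ H^3V\big).\tag{7.5}$$

**Step III: the model.** Take $\Phi$ from (7.1) with $\lambda=1/2$. Let $f=\sqrt\Phi$ on one side of $\Sigma$ and $f=-\sqrt\Phi$ on the other. The optimal ensemble at $\theta$ satisfies
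$$\|\theta-m\|^2+V/2\le\operatorname{dist}(\theta,\Sigma)^2\le(\|\theta-m\|+e)^2.$$
Since $e^2\le V/4$, we get $V\le8e\|\theta-m\|$. The first bound in (7.5) now gives $\sqrt V\le C\varepsilon\|\theta-m\|$. Hence, off $\Sigma$,
$$\|\nabla f\|^2=\|\theta-m\|^2/\Phi\in\big[(1+C\varepsilon^2)^{-1},\,1\big].$$

The second bound in (7.5) forces $V=0$ when $\operatorname{dist}(\theta,\Sigma)<1/(8H^3)$. In this tube, $m(\theta)$ is a nearest point of $\Sigma$ and $f$ is the signed distance. So $f$ is $C^1$ there, and its gradient is the unit normal at $m(\theta)$. This gradient is $2H$-Lipschitz, because $m$ is $2$-Lipschitz, $\varphi^{-1}$ is $H$-Lipschitz, and $|b'|\le1$.

Where $\operatorname{dist}(\theta,\Sigma)>1/(16H^3)$, the gradient $\pm(\theta-m)/\sqrt\Phi$ has local Lipschitz constant at most $4/\sqrt\Phi\le CH^3$. Both assumptions therefore hold, with $\beta=1$, $\beta/\alpha\le1+C\varepsilon^2$ and $L=CH^3$.

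**Step IV: the curve is long.** Let $T=2\pi2^K$. On $\mathbb R$, the function $e^b$ has period $T$ and mean $1$, so $\varphi(T)=T$. The Fourier coefficients of $e^{b/2}$ are nonnegative and dominate those of $\prod_k(1+\frac\varepsilon2e^{it/2^k})$. By Parseval's identity, the arc of $\Sigma$ from $0$ to $T$ has length
$$\int_0^T|e^{b/2}|^2dt\ge T(1+\varepsilon^2/4)^K .$$

Take $y=0$ and $\rho=T$, so that the segment $[0,T]$ lies in $\mathcal U$. A Lipschitz rule maps this segment to a path that covers the arc. Its sensitivity is therefore at least $(1+\varepsilon^2/4)^K$.

Finally, $L\rho/\alpha^2\le C4^K$. Choose $\varepsilon^2=c(\kappa-1)$ and the largest $K$ with $C4^K\le\nu$. If there is no such $K$, the bound $S\ge1$ from linear models suffices. ∎

### 7.5 The nearly exponential lower bound (Proof of Theorem 4.2)

#### 7.5.1 Roadmap and key lemma

We build a surface whose cross-sections become exponentially long as the height $s$ grows, while averages of its points stay relatively close to it. The model is the height minus a large multiple of the smoothed distance to the surface. Away from the surface, the averaging property keeps the gradient large. Near the surface, moving upward increases $f$. A level set at large height then inherits the long cross-sections.

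**Lemma 7.3.** *Fix an integer $B\ge3$. There are constants $q<1$, $c>0$ and $C_1\ge1$, depending only on $B$, with the following property. For $\ell\ge1$ let $R=B^\ell$ and $N=(B-1)^\ell$. Then there is a continuously differentiable injection $X:[0,1]\times\mathbb R\to\mathbb R^p$, with $p\le C_1N$, such that the first coordinate of $X(t,s)$ is $s$ and the following hold.*

1. *Every ensemble in the image $\Sigma$ of $X$, with mean $m$ and variance $V$, satisfies $\operatorname{dist}(m,\Sigma)\le q\sqrt V$.*
2. *$\|\partial_sX\|\le2$, and $\|\partial_sX(t,s)-\partial_sX(t',s')\|\le C_1\|X(t,s)-X(t',s')\|$.*
3. *If $|t-t'|\ge2^{-N}$ and $s\ge R$, then $\|X(t,s)-X(t',s')\|\ge c(s-R)$. Also $\|X(0,s)-X(1,s)\|\le1+s$ for $s\ge0$.*

The proof is in Appendix A. The set $\Sigma$ is closed because $X$ is proper.

#### 7.5.2 The model

Fix $\lambda\in(\max(q^2,1/4),1)$ and take $\Phi$ from (7.1). Let $z(\theta)$ be the first coordinate of $\theta$, and let $\delta=1/(2C_1)$. For a large constant $\Lambda=\Lambda(B)$, define
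$$f(\theta)=z(\theta)-W(\theta),\qquad W=\sqrt{\Lambda^2\Phi+\delta^2}.$$
We have $\nabla W=\Lambda^2(\theta-m)/W$, so $\|\nabla f\|\le\beta:=1+\Lambda$. Since $m$ is Lipschitz, $W\ge\delta$ and $\|\nabla W\|\le\Lambda$, Assumption 2 holds with $L=L(B)$. We now show that $\|\nabla f\|\ge\alpha:=1/4$.

*Case $\Lambda^2\Phi\ge\delta^2$.* By (7.1) and property 1,
$$\sqrt\Phi\le\|\theta-m\|+q\sqrt V\le\|\theta-m\|+\frac q{\sqrt\lambda}\sqrt\Phi .$$
Hence $\|\nabla W\|\ge\Lambda(1-q/\sqrt\lambda)/\sqrt2\ge2$ for large $\Lambda$, and so $\|\nabla f\|\ge1$.

*Case $\Lambda^2\Phi\le\delta^2$.* Let $X(t,s)$ be an optimal ensemble at $\theta$, and put $\theta_h=\theta-m+\mathbb EX(t,s+h)$ for $h\ge0$. Property 2 and Grönwall's inequality give $\operatorname{Var}X(t,s+h)\le e^{2C_1h}V$. Using the shifted ensemble at $\theta_h$, we get $\Phi(\theta_h)\le e^{2C_1h}\Phi(\theta)$.

Differentiating at $h=0$ gives $\langle\nabla\Phi,v\rangle\le2C_1\Phi$, where $v=\mathbb E\,\partial_sX$. Since $z(v)=1$,
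$$\langle\nabla f,v\rangle\ge1-C_1\Lambda^2\Phi/W\ge1-C_1\delta=\tfrac12 .$$
As $\|v\|\le2$, the claim follows.

#### 7.5.3 Completing the proof

Take $y=2R$ and $\rho=4\beta R$. The points $P_0=X(0,y+\delta)$ and $P_1=X(1,y+\delta)$ are global optima at distance at most $4R$. The segment between them lies in $\mathcal U$.

Suppose $f(\theta)\ge3R/2$. Then $z=z(\theta)\ge3R/2$ and $\Lambda\sqrt\Phi\le z$. By (7.1), a nearest point $X(t,s)$ of $\Sigma$ is within $2z/\Lambda$ of $\theta$. In particular $s-R\ge z/4$ if $\Lambda\ge24$. Call $t$ the *position* of $\theta$.

Let $\theta,\theta'$ be two such points, with $z(\theta)\ge z(\theta')$, whose positions differ by at least $2^{-N}$. For large $\Lambda$, property 3 gives
$$\|\theta-\theta'\|\ge cz/4-4z/\Lambda\ge c'R .\tag{7.6}$$

Divide the segment from $P_0$ to $P_1$ into $2^N$ equal parts, and apply any training rule to the division points. The first output has position $0$ and the last has position $1$. So two consecutive outputs satisfy (7.6), although their initializations are within $4R\,2^{-N}$ of each other.

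Likewise, divide any rectifiable path of optima from $P_0$ to $P_1$ into $2^N$ parts of equal length. The endpoints of one part satisfy (7.6), so the path has length at least $c'R\,2^N$.

It remains to choose the parameters. Take $B$ so large that $d'=\log(B-1)/\log B>d$. We have $L\rho/\alpha^2=CR$ with $C=C(B)$. Take the largest $\ell$ with $CR\le\nu$. Then $N=R^{d'}$ has order $\nu^{d'}$. For large $\nu$ this gives $2^N\ge e^{\nu^d}$ and $p\le\nu$. The theorem follows with $\kappa_d=4(1+\Lambda)$. ∎

## A Construction of the surface (Proof of Lemma 7.3)

Constants in this appendix may depend on $B$, but not on $\ell$. The surface acquires a new oscillation, of twice the previous frequency, at each point of a discrete Cantor set. Older oscillations grow mainly in the gaps of this set, which keeps the total speed bounded.

### A.1 Amplitudes

Let $E=\{b_1<\dots<b_N\}$ be the integers in $[0,R)$ with no base-$B$ digit equal to $B-1$. Put $b_{N+1}=\infty$ and $h(s)=1+\operatorname{dist}(s,E)$. Every interval $I$ satisfies
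$$\int_Ih^{1/4}\ge c|I|^{5/4}.\tag{A.1}$$
For $|I|<2B$ this follows from $h\ge1$. Otherwise $I$ contains a $B$-adic interval of length $B^i\ge|I|/(2B)$ with $i\ge1$. The last $B$-th part of that interval misses $E$, and integrating over the middle half of this part gives (A.1).

For $s\ge b_j$, define
$$D_j=1+s-b_j,\qquad w_j=\min(b_{j+1}-b_j,\,D_j),\qquad G_j=w_j^{1/2}h^{1/4}D_j^{-3/4},$$
$$a_j(s)=\int_{b_j}^s\min(1,\tau-b_j)\,G_j(\tau)\,d\tau .$$
Set $a_j(s)=0$ for $s<b_j$. Write $a=(a_1,\dots,a_N)$ and $A_k^2=\sum_{j\ge k}a_j^2$. We also set $a_0\equiv1$.

**Lemma A.1.** *We have $\|a'\|\le2$, and $a'$ is $5$-Lipschitz. For each $\zeta\in(0,1]$ there is $c_\zeta>0$ such that, whenever $s-b_k\ge\zeta$,*
$$a_k(s)\ge c_\zeta\sqrt{w_kD_k},\qquad(A_k^2)'(s)\ge c_\zeta\,h(s)^{1/4}(s-b_k)^{3/4}.\tag{A.2}$$

*Proof.* Let $i$ be the last index with $b_i\le s$. Then $h\le D_i$ and $w_i\le D_i$, while $w_j\le D_j-D_{j+1}$ for $j<i$. Hence
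$$\sum_{j\le i}G_j^2\le h^{1/2}\Big(D_i^{-1/2}+\int_{D_i}^\infty x^{-3/2}dx\Big)\le3 .$$
The functions $w_j,h,D_j$ are at least $1$ and are $1$-Lipschitz. So $|a_j''|\le\frac52G_j$ almost everywhere on $[b_j,\infty)$. This proves the first two claims.

On the second half of $[b_k,s]$ we have $\min(1,\tau-b_k)\ge\zeta/2$, $w_k(\tau)\ge w_k(s)/2$ and $D_k(\tau)\le D_k(s)$. Also $s-b_k\ge\zeta D_k(s)/2$. Now (A.1) gives the first bound in (A.2).

For the second bound, keep in $(A_k^2)'=2\sum_{j\ge k}a_ja_j'$ only the indices with $b_j\le(b_k+s)/2$. For each of them, the first bound with $\zeta/2$ gives $a_ja_j'\ge c_\zeta w_jh^{1/4}D_k^{-1/4}$. Their intervals $[b_j,b_j+w_j]$ cover $[b_k,(b_k+s)/2]$, so their weights $w_j$ sum to at least $(s-b_k)/2$. This gives the second bound. ∎

Since the $b_j$ are distinct integers below $R$, we have in particular
$$a_{j-1}(s)\ge c\ \text{ for }s\ge b_j,\qquad a_N(s)\ge c(s-R)\ \text{ for }s\ge R.\tag{A.3}$$

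### A.2 The surface in high dimension

Let $\chi_0(t)=t$. For $1\le j\le N$ let $\chi_j(t)=(\cos t,\sin t)^{\otimes4^j}$. This is a unit vector in the space of symmetric tensors, which has dimension $4^j+1$, and $\|\chi_j''\|\le2\cdot4^j$.

For $u=t-t'\in[-1,1]$, put $\psi_j(u)=\|\chi_j(t)-\chi_j(t')\|^2$. Then $\psi_0=u^2$, and $\psi_j=2-2(\cos u)^{4^j}$ for $j\ge1$. Therefore
$$c\min(1,4^ju^2)\le\psi_j\le C\min(1,4^ju^2),\qquad\psi_j\le C\psi_{j-1},\qquad\psi_1\le\psi_2\le\dots\le2 .$$

For a small $\varepsilon\le1/16$ to be chosen, define
$$X(t,s)=(s,Y(t,s)),\qquad Y(t,s)=\varepsilon\bigoplus_{j=0}^Na_j(s)\chi_j(t).$$
Write $\Psi_s=\sum_{j\ge0}a_j(s)^2\psi_j(u)$. Expanding the square gives
$$\|X(t,s)-X(t',s')\|^2=(s-s')^2+\frac{\varepsilon^2}2(\Psi_s+\Psi_{s'})+\varepsilon^2\sum_{j\ge1}\Big(1-\frac{\psi_j}2\Big)\big(a_j(s)-a_j(s')\big)^2.\tag{A.4}$$
In particular $X$ is injective.

*Property 3.* The lower bound follows from the $j=N$ term of $\Psi_s$ and (A.3). Also $\|X(0,s)-X(1,s)\|\le\varepsilon(1+4s)$.

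*Property 2.* We have $\|\partial_sX\|\le3/2$. By (A.3), $a_j'(s)^2\psi_j\le Ca_{j-1}(s)^2\psi_{j-1}$ for all $j\ge1$. Hence
$$\|\partial_sX(t,s)-\partial_sX(t',s')\|\le5\varepsilon|s-s'|+C\varepsilon\sqrt{\Psi_s},$$
and (A.4) bounds this by $C\|X(t,s)-X(t',s')\|$.

### A.3 The averaging property

In this subsection constants are also independent of $\varepsilon$. Let $X(t,s)$ be an ensemble with mean $m$ and variance $V>0$. Put $\bar s=\mathbb Es$ and
$$\pi_j=\mathbb E\psi_j(t-\tilde t)=2\operatorname{Var}\chi_j(t).$$
Replacing $s$ by $\bar s$ changes $Y$ by at most $2\varepsilon\sqrt V$ in $L^2$. Therefore
$$\varepsilon^2\sum_{j\ge0}a_j(\bar s)^2\pi_j=2\operatorname{Var}Y(t,\bar s)\le8V.\tag{A.5}$$
Let $\xi>0$ be a small numerical constant. Let $k\ge1$ be the first index with $\pi_k\ge\xi$. If there is none, put $k=N+1$ and $A_k=0$.

**Step I: frequencies below $k$ are nearly linear.** There is an interval $I$ of length at most $2^{2-k}$ with $\mathbb P(t\notin I)\le C\xi\le1/2$. For $k=1$ take $I=[0,1]$. For $k>1$ use $\mathbb P(|t-\tilde t|>2^{1-k})\le C\pi_{k-1}$, and fix a suitable value of $\tilde t$.

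Let $\bar t=\mathbb E[t\mid I]$. For $j<k$, Cauchy–Schwarz gives
$$\big\|\mathbb E\chi_j(t)-\mathbb E[\chi_j(t)\mid I]\big\|\le C\sqrt{\xi\pi_j}.$$
For $1\le j<k$ we have $4^ju^2\le C\psi_j(u)$ on $I\times I$. So Taylor's theorem gives
$$\big\|\mathbb E[\chi_j(t)\mid I]-\chi_j(\bar t)\big\|\le4^j\operatorname{Var}(t\mid I)\le C\pi_j\le C\sqrt{\xi\pi_j}.$$
For $j=0$ this difference vanishes. For $j\ge k$ we use $\|\chi_j\|=1$. Summing over blocks and using (A.5),
$$\|m-X(\bar t,\bar s)\|\le(2\varepsilon+C\sqrt\xi)\sqrt V+2\varepsilon A_k(\bar s).$$
Fix $\xi$ so that $C\sqrt\xi\le1/8$. If $\varepsilon A_k(\bar s)\le\sqrt V/8$, then $\operatorname{dist}(m,\Sigma)\le\sqrt V/2$ and we are done.

**Step II: otherwise, sliding down the surface helps.** Suppose $\varepsilon A_k(\bar s)>\sqrt V/8$. Since $\|a'\|\le2$, we have $\bar s-b_k\ge\sqrt V/(16\varepsilon)$. Moreover $a_{k-1}(\bar s)\ge c$ by (A.3), and $\pi_{k-1}\ge c\pi_k\ge c\xi$. So (A.5) gives $\sqrt V\ge c\varepsilon$.

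Let $\sigma=\varepsilon^2\sqrt V$. We use (A.4) to compare $\mathbb E\|X(t,s)-X(\tilde t,\tilde s-\sigma)\|^2$ with its value $2V$ when there is no shift.

- The first term increases by exactly $\sigma^2=\varepsilon^4V$, because $\mathbb E(s-\tilde s)=0$.
- The third term increases by at most $\varepsilon^2(8\sigma\,\mathbb E|s-\tilde s|+4\sigma^2)\le C\varepsilon^4V$.
- The second term decreases by at least $\frac{\varepsilon^2}2\,\mathbb E\big[\psi_k(t-\tilde t)\big(A_k^2(\tilde s)-A_k^2(\tilde s-\sigma)\big)\big]$. This holds because every $a_j$ is nondecreasing and $\psi_j\ge\psi_k$ for $j\ge k$.

Let $\mathcal G$ be the event $|\tilde s-\bar s|\le2\sqrt{V/\xi}$. By Chebyshev's inequality it fails with probability at most $\xi/4$, so $\mathbb E[\psi_k\mathbf 1_{\mathcal G}]\ge\xi/2$.

For small $\varepsilon$, on $\mathcal G$ every $\tau\in[\tilde s-\sigma,\tilde s]$ satisfies $\tau-b_k\ge\sqrt V/(32\varepsilon)\ge\zeta$, where $\zeta>0$ does not depend on $\varepsilon$. By (A.2) and (A.1), on $\mathcal G$,
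$$A_k^2(\tilde s)-A_k^2(\tilde s-\sigma)\ge c\,(\sqrt V/\varepsilon)^{3/4}\sigma^{5/4}=c\,\varepsilon^{7/4}V .$$

Combining the three terms,
$$V+\mathbb E\|m-X(\tilde t,\tilde s-\sigma)\|^2=\mathbb E\|X(t,s)-X(\tilde t,\tilde s-\sigma)\|^2\le(2+C\varepsilon^4-c\,\varepsilon^{15/4})V .$$
Since $15/4<4$, we can fix $\varepsilon=\varepsilon(B)$ so that the right side is at most $(2-\varepsilon^4)V$. Property 1 then holds with $q^2=1-\varepsilon^4$.

### A.4 Reducing the dimension

So far $Y$ has $p_0\le C4^N$ coordinates. We reduce this number by a random projection.

For $(t,t')\in[0,1]^2$, let $U(t,t')$ be the matrix with the following $2N+1$ orthonormal columns. One is the unit vector of block $0$. In each block $j\ge1$, take the normalizations of
$$\chi_j(t)+\chi_j(t')\qquad\text{and}\qquad\int_0^1\chi_j'(t'+x(t-t'))\,dx .$$
These two vectors are orthogonal and have norm at least $c$. Thus $U$ is $C^N$-Lipschitz in $(t,t')$. Its range contains $Y$ and $\partial_sY$ at both $t$ and $t'$, for every height.

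Fix a small $\varepsilon_1>0$. Let $Q$ be a $p_1\times p_0$ matrix with independent $\mathcal N(0,1/p_1)$ entries. For a fixed $U$, the singular values of $QU$ lie within $\sqrt{(2N+1)/p_1}+\varepsilon_1$ of $1$ with probability at least $1-2e^{-\varepsilon_1^2p_1/2}$ [16, Theorem II.13]. Also $\|Q\|\le\|Q\|_F\le2\sqrt{p_0}$ with probability at least $3/4$.

Take a union bound over a grid in $[0,1]^2$ of mesh $\varepsilon_1C^{-N}$, with $C$ large enough. It shows that for some $p_1\le C(\varepsilon_1)N$ there is a $Q$ such that the singular values of every $QU(t,t')$ lie within $3\varepsilon_1$ of $1$.

Replace $X$ by $(s,QY)$. Chords, velocities $\partial_sX$ and differences of velocities all change in norm by a factor within $1\pm3\varepsilon_1$. So injectivity and properties 2 and 3 persist. Property 1 is equivalent to
$$\inf_{x'\in\Sigma}\mathbb E\|x-x'\|^2\le\frac{1+q^2}2\,\mathbb E\|x-\tilde x\|^2,$$
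which involves only chords. For small $\varepsilon_1=\varepsilon_1(B)$, it persists with a slightly larger $q<1$. ∎

## References

[1] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? arXiv:1812.10004, 2018.

[2] D. Kwok, G. S. Altıntaş, C. Raffel and D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. ICML, 2025.

[3] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[4] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598, 2022.

[5] P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov and A. G. Wilson. Averaging weights leads to wider optima and better generalization. UAI, 2018.

[6] T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. NeurIPS, 2018.

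[7] N. Boumal, C. Criscitiello and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

[8] E. Michael. Paraconvex sets. Math. Scand. 7, 1959.

[9] D. Repovš and P. V. Semenov. On continuous choice of retractions onto nonconvex subsets. arXiv:0810.3895, 2008.

[10] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 1986.

[11] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. Geom. Funct. Anal. 9, 1999.

[12] O. Maleva. Components of level sets of uniform co-Lipschitz functions on the plane. Proc. Amer. Math. Soc. 133, 2005.

[13] Ch. Pommerenke. *Boundary Behaviour of Conformal Maps.* Springer, 1992.

[14] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. Israel J. Math. 56, 1986.

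[15] J. R. Lee, A. Naor and Y. Peres. Trees and Markov convexity. Geom. Funct. Anal. 18, 2009.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.
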